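# AnchorNewton: Newton's Method for Machine Learning in an Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for Newton's method rest on self-concordance, a property that averaging $N$ losses can weaken by a factor $\sqrt N$. We show that this weakening need not cost anything. Consider nonnegative self-concordant losses whose average at the origin is at most $\Phi$. A deterministic method, AnchorNewton, minimizes the regularized empirical risk to accuracy $\varepsilon$ in
$$O\big(\min\{\Phi,\sqrt{\Phi\Lambda}\}+\log\log(1/\varepsilon)\big)$$
passes over the data, where $\Lambda$ is logarithmic in the inverse regularization strength. The bound holds for every data set and involves neither $N$ nor the dimension $d$. We prove that it is optimal up to a constant factor, even for randomized algorithms. Methods that use full batches, growing batches or uniform samples need $\Omega(\sqrt{N\Phi})$ passes. We also give a randomized variant that never forms the Hessian of a loss. For bounded $\Phi$ it needs $\tilde O(N+d^2)$ vector-valued queries and $\tilde O(Nd+\mathrm{poly}(d))$ operations, whatever the rank of the Hessians.

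## 1 Introduction

Given losses $\phi_1,\dots,\phi_N$ on $\mathbb R^d$, one per training example, we want to minimize
$$f_\nu(x):=\frac1N\sum_{i=1}^N\phi_i(x)+\frac\nu2\|x\|^2,\qquad \nu>0. \tag{1}$$
We assume that each $\phi_i$ is self-concordant and nonnegative, and that $f_0(0)\le\Phi$ with $\Phi\ge1$. Put $\Lambda:=\log(e+\|\nabla f_0(0)\|^2/\nu)$. A *call* evaluates one loss, with its gradient and Hessian, at one point. A *pass* is $N$ calls. An *$\varepsilon$-solution* has value within $\varepsilon$ of the minimum, and our target accuracy always satisfies $\varepsilon\le1/16$.

Daneshmand, Lucchi and Hofmann [1] proposed to avoid the damped phase of Newton's method by continuation in the sample size and the regularization strength. They derived a schedule governed by $\Phi$ and observed convergence within a few passes. Three obstacles separate this from a general guarantee. (i) The analysis asks the *average* (1) to be self-concordant. Self-concordant losses give this only for the *sum*, whose initial gap can be $N\Phi$. Damped Newton is then guaranteed to finish in about $N\Phi$ passes [2], and path following in about $\sqrt{N\Phi}$ passes, up to logarithms [3]. (ii) Passing from a subsample to the full sample needs statistical assumptions. (iii) The Hessian of a loss can cost far more than its gradient.

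Our approach gives each loss its own *anchor*, the last point at which it was evaluated. A loss is evaluated again only when the iterate has moved far in that loss's own local norm. Each such evaluation lowers an upper model of the sum by a fixed amount. A damped Newton step spends $N$ calls for the same guaranteed gain. This removes obstacles (i) and (ii) (Theorems 2 and 3), and the resulting bound is optimal (Theorem 8). Choosing which losses to revisit is essential (Theorem 9). For (iii), we show that a Newton path can be followed with unbiased gradient differences, although the accumulated error need not stay small in the local norm (Lemma 5). This yields a near-linear time algorithm (Theorem 6).

## 2 Related work

**Adaptive sample sizes.** DynaNewton [1] and Ada Newton [4] aim at statistical accuracy in about two passes. Both apply the standard self-concordant estimates to the averaged risk, and both use uniform convergence. The regularization continuation of [5] covers the logistic loss, with a number of full Newton steps that grows with the norm of the solution.

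**Incremental methods.** Storing one model per loss is the principle of MISO [6] and of the incremental Newton method [7]. Triggering evaluations by movement appears in LAG [8]. For losses with Lipschitz Hessians, recent work obtains near-optimal finite-sum rates, which depend polynomially on the problem's scale parameters [9, 10]. Arjevani and Shamir [11] showed that Hessians do not help under restricted linear algebra, and suggested adaptive sampling in moderate dimension as a way out.

**Interior point methods.** Lazy updates go back to Karmarkar [12]. The closest work is on robust interior point methods [13–17]. For barriers with constant parameter, these analyses already show that $\tilde O(N)$ block updates suffice. They follow a central path with a softmax potential, and their bounds contain logarithms of $N$, the conditioning and $1/\varepsilon$. Our losses need not be barriers, and Theorem 2 follows no path and has none of these factors.

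For running time, dense linear programs can be solved in $\tilde O(Nd+d^{2.5})$ operations [15]. A dual form of (1) with blocks of constant size can be solved in $\tilde O(Nd+d^6\sqrt N)$ operations [16], with polynomial dependence on the block size. Theorem 6 has no dependence on block size and a smaller additive term than [16].

**Borrowed tools.** Our gradient estimator combines SAGA [18] and SARAH [19], as in [20]. We sample through a tree of sketches with a rejection step, an idea from [15]. Hessians are approximated by leverage scores [21], initialized by halving a ridge term [22]. The lower bounds use hidden chains and direct sums as in [23], and a rapidly decaying chain as in [24].

## 3 Anchored Newton Method

### 3.1 Self-Concordance

A closed convex $C^3$ function $\phi$ with open domain is *self-concordant* if $|D^3\phi(z)[v,v,v]|\le2\|v\|_z^3$, where $\|v\|_z^2:=v^\top\nabla^2\phi(z)v$. The Hessian may be singular. Sums of self-concordant functions and convex quadratics are self-concordant.

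Let $\omega(t)=t-\log(1+t)$ and $\omega_*(t)=-t-\log(1-t)$. We use the following standard facts [25, 26], with $r=\|x-z\|_z$.

- **(S1)** $\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle\ge\omega(r)$. If $r<1$, then $x$ is in the domain and this difference is at most $\omega_*(r)$.
- **(S2)** If $r<1$, then $(1-r)\|v\|_z\le\|v\|_x\le\|v\|_z/(1-r)$.
- **(S3)** If $r<1$, then $|\langle\nabla\phi(x)-\nabla\phi(z)-\nabla^2\phi(z)(x-z),v\rangle|\le\frac{r^2}{1-r}\|v\|_z$. Hence $|\langle\nabla\phi(x)-\nabla\phi(z),v\rangle|\le\frac r{1-r}\|v\|_z$.

For $t\ge0$ and $0\le\delta<1$ we also have
$$\delta t\le\omega(t)+\omega_*(\delta),\qquad\omega_*(\delta)\le\frac{\delta^2}{2(1-\delta)}. \tag{2}$$
The letters $c,C$ denote positive absolute constants. Running times refer to exact real arithmetic, with unit-cost sampling of scalar random variables.

### 3.2 Anchored Descent

Fix $0<\rho\le1/8$. Loss $i$ stores an anchor $z_i$, the Hessian $H_i=\nabla^2\phi_i(z_i)$, and its second-order Taylor polynomial $T_i$ at $z_i$.

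A tree lets us find outdated anchors without scanning all of them. Its leaves are the losses, each node has at most two children, and each leaf has between $1$ and $L=\lceil\log_2(2N)\rceil$ proper ancestors. Every node $u$ has an anchor $z_u$ and stores the sum $H_u$ of the $H_i$ below it. Write $\|v\|_u^2=v^\top H_uv$. With $s=\rho/(2L)$, define thresholds and weights
$$(s_u,c_u)=(\rho/2,\ \rho)\ \text{ at leaves},\qquad(s_u,c_u)=(s,\ \rho/L)\ \text{ at inner nodes}.$$
The model is the quadratic
$$M(y)=\frac{N\nu}2\|y\|^2+\sum_iT_i(y)+\sum_uc_u\|y-z_u\|_u^2 .$$

> **Algorithm 1: AnchorNewton$(x,\nu,\rho)$**
>
> 1. Set all anchors to $x$ and call every loss at $x$.
> 2. Let $p=\arg\min M-x$. If $\|p\|_{\rm root}\le s$, return $x+p$.
> 3. Set $x\leftarrow x+sp/\|p\|_{\rm root}$, run Visit(root), and go to step 2.
>
> **Visit$(u)$.** If $\|x-z_u\|_u<s_u$, do nothing. Otherwise *reset* $u$ by setting $z_u\leftarrow x$. At a leaf, then call its loss at $x$. At an inner node, visit the children and recompute $H_u$.

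**Lemma 1.** *Started at a $G$-solution, Algorithm 1 returns a $16\rho^4$-solution. It makes at most $N+8NG/\rho^3$ calls and at most $4L^3NG/\rho^3$ resets of inner nodes.*

*Proof. Anchors stay close.* Step 3 always resets the root, so $z_{\rm root}=x$ in step 2. Each other node $u$ satisfies
$$\|z_{{\rm parent}(u)}-z_u\|_u<s_u \tag{3}$$
at that time. Indeed, if its parent was reset, then $u$ was tested. Otherwise nothing in (3) has changed.

Let $y$ satisfy $\|y-z_{\rm root}\|_{\rm root}\le s$, as the next iterate and the output do. We have $H_i\preceq H_u$ for each ancestor $u$ of a leaf $i$. Summing (3) down the tree therefore gives
$$\|y-z_u\|_i\le\rho/2\ \text{ for every proper ancestor }u\text{ of }i,\qquad\|y-z_i\|_i\le\rho. \tag{4}$$
In particular, $y$ lies in every domain.

*Resets lower the model.* Let $r=\|x-z_i\|_i\le\rho$. By (S1),
$$T_i(x)+\rho r^2-\phi_i(x)\ \ge\ \rho r^2-\frac{r^3}{3(1-r)}\ \ge\ \frac{\rho r^2}2 .$$
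Thus $M(x)\ge Nf_\nu(x)$ at every iterate, with equality at the start. Moving toward the minimizer of $M$ does not increase $M(x)$.

Resetting leaf $i$ replaces $T_i(x)+\rho r^2$ by $\phi_i(x)$ when $r\ge\rho/2$. This gains at least $\rho^3/8$. Resetting an inner node gains at least $c_us^2=\rho^3/(4L^3)$. A matrix $H_u$ changes only after $z_u$ has been set to $x$, so this change does not affect $M(x)$. The total gain is at most $NG$, which proves both counts.

*The output is accurate.* At the output $y$, the equation $\nabla M(y)=0$ reads
$$N\nu y+\sum_i\big(\nabla\phi_i(y)+e_i\big)=0,\qquad e_i=\nabla T_i(y)-\nabla\phi_i(y)+2\sum_{u}c_uH_i(y-z_u),$$
where $u$ runs over $i$ and its ancestors. By (S3), (4) and (S2),
$$|\langle e_i,v\rangle|\le\Big(\frac{\rho^2}{1-\rho}+2\rho^2+\rho^2\Big)\|v\|_i\le5\rho^2\big(v^\top\nabla^2\phi_i(y)v\big)^{1/2}.$$
Now (S1) and (2) give, for every $w$,
$$\phi_i(w)\ge\phi_i(y)+\langle\nabla\phi_i(y)+e_i,\,w-y\rangle-\omega_*(5\rho^2).$$
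Average over $i$ and add the tangent inequality of the regularizer. The linear terms cancel, and $\omega_*(5\rho^2)\le16\rho^4$. ∎

**Theorem 2.** *From a $G$-solution, an $\varepsilon$-solution can be found deterministically in $P=O(G+\log\log(1/\varepsilon))$ passes and $O(PN(d^3+d^2L^3))$ further operations. The value of $G$ need not be known.*

*Proof.* Run Algorithm 1 repeatedly with $\rho_0=1/8$ and $\rho_{j+1}=\rho_j^{4/3}$. The first run costs at most $1+4096G$ passes. Each later run costs at most $1+8\cdot16\rho_j^4/\rho_{j+1}^3=129$ passes. After $O(\log\log(1/\varepsilon))$ runs we have $16\rho_j^4\le\varepsilon$.

A reset triggers at most two tests and changes one term of $M$, at cost $O(d^2)$. The matrix $\nabla^2M$ changes only at a call, so one factorization per call suffices. Each iteration costs another $O(d^2)$, which we charge to its reset of the root. ∎

This is the classical bound for a single self-concordant function [2, §9.6], now valid for an average of any number of them. The proof does not use nonnegativity. It also covers $\nu=0$ when $\nabla^2f_0$ is nonsingular.

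### 3.3 Reducing Regularization Strength

Continuation improves the dependence on $\Phi$. We bound the sum of the gaps incurred at the hand-overs, so no single hand-over has to be small.

**Theorem 3.** *An $\varepsilon$-solution of (1) can be found deterministically in*
$$O\big(\min\{\Phi,\sqrt{\Phi\Lambda}\}+\log\log(1/\varepsilon)\big)$$
*passes.*

*Proof.* The origin is a $\Phi$-solution, so Theorem 2 settles the case $\Lambda\ge\Phi/4$. Otherwise put
$$\gamma=\sqrt{\Lambda/\Phi},\quad q=1-\gamma,\quad J=\lceil\Lambda/\gamma\rceil,\quad\nu_j=\nu q^{j-J},\quad V_j=\min f_{\nu_j}.$$
Since $\nu_0\ge\|\nabla f_0(0)\|^2$, strong convexity shows that $x_0=0$ is a $1$-solution for $\nu_0$. Let $x_{j+1}$ be the output of AnchorNewton$(x_j,\nu_{j+1},1/8)$. It is a $1$-solution for $\nu_{j+1}$.

We have $\nu_{j+1}=(1+q)\nu_j-q\nu_{j-1}$, and $f_\nu(x_j)$ is affine in $\nu$. Hence
$$f_{\nu_{j+1}}(x_j)\le(1+q)(V_j+1)-qV_{j-1}.$$
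With $D_j=V_j-V_{j+1}\ge0$, the gap $G_j=f_{\nu_{j+1}}(x_j)-V_{j+1}$ is at most $2+D_j-qD_{j-1}$. Therefore
$$\sum_{j=0}^{J-1}G_j\le2J+D_{J-1}+\gamma(V_0-V_{J-1}).$$
Nonnegativity gives $f_{q\nu}\ge qf_\nu$, so $D_{J-1}\le\gamma V_{J-1}$. The sum is thus at most $2J+\gamma\Phi$. By Lemma 1 we reach $x_J$ in $O(J+\gamma\Phi)=O(\sqrt{\Phi\Lambda})$ passes. Finish with Theorem 2. ∎

### 3.4 Increasing Sample Size

In the statistical setting of [1], almost every loss needs to be called only once. In this subsection, let the losses be i.i.d. and finite on $\mathbb R^d$, with $\phi_i(0)\le\Phi$. Take $\nu=\lambda/n$ at sample size $n$. Write $F_n=\sum_{i\le n}\phi_i+\frac\lambda2\|\cdot\|^2$, and let $x^*$ minimize $F_N$.

Run Algorithm 1 on $F_1$ from the origin, with unseen losses replaced by zero. Whenever it returns a point $y$, set $x=y$, reset all inner nodes and test all leaves. Then double $n$, up to $N$, call the new losses with anchor $y$, and resume at step 2.

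**Corollary 4.** *Suppose $\mathbf E\sup_{x\in\mathcal F}|\frac1n\sum_{i\le n}\phi_i(x)-\mathbf E\phi(x)|\le\mathcal H(n)$, for a fixed set $\mathcal F$ containing $x^*$ and the returned points. Let $\mathcal H(n)$ be nonincreasing and $n\mathcal H(n)$ nondecreasing. Assume $\mathcal H(N)\le2^{-8}$ and $\Phi+\lambda\mathbf E\|x^*\|^2=O(N\mathcal H(N))$. With $16\rho^4=\mathcal H(N)$, the method returns an $\mathcal H(N)$-solution after $1+O(\mathcal H(N)^{1/4}\log 2N)$ passes in expectation.*

*Proof.* Each enlargement restores (3), so the proof of Lemma 1 applies. The value $M(x)$ increases only when a loss enters, and then by its value $\phi_i(y_{(i)})$ at the point of entry. The number of repeated calls is thus at most $8\mathcal R/\rho^3$, where $\mathcal R=\sum_i\phi_i(y_{(i)})-\min F_N$.

The point $y$ returned at size $n$ satisfies $F_n(y)\le F_n(x^*)+n\mathcal H(N)$, and it is independent of the later losses. Three applications of uniform convergence give, for $i>n$,
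$$\mathbf E\phi_i(y)\le\frac{\mathbf E\min F_N}N+4\mathcal H(n)+\frac{\lambda\mathbf E\|x^*\|^2}{2n}.$$
At most $n$ losses enter at $y$, and the first loss contributes at most $\Phi$. Hence $\mathbf E\mathcal R=O(N\mathcal H(N)\log 2N)$. ∎

### 3.5 Data-Adaptive Subsampling

We return to arbitrary data. A *light call* to loss $i$ at $x$, with a vector $v$, returns
$$\phi_i(x),\qquad\nabla\phi_i(x),\qquad v^\top\nabla^2\phi_i(x)v,\qquad\text{a fresh }\zeta\sim\mathcal N(0,\nabla^2\phi_i(x)).$$
If $\nabla^2\phi_i=B_i^\top B_i$, the last two items need one product with $B_i$ and one with $B_i^\top$.

Put $F=Nf_\nu$ and $\lambda=N\nu$, and let $x^*$ minimize $F$. From now on $\|\cdot\|_x$ is the local norm of $F$, and $\|\cdot\|_x^*$ is its dual. Our measure of progress is
$$W(x):=\langle\nabla F(x),x-x^*\rangle\ \ge\ F(x)-F(x^*).$$

We follow the path along which $\nabla F$ decays exponentially. A residual $r$ records the observed deviation from the intended decay, and the next step corrects it. Fix
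$$\Delta\ge F(x_0)-F(x^*),\qquad B\ge1,\qquad0<h\le\min\{1/100,\sqrt\Delta/10\}.$$
Starting from $r_0=0$, one step is
$$\gamma=\frac h{\max\{\|\bar g\|_{\tilde H^{-1}},\sqrt\Delta\}},\qquad p=-\tilde H^{-1}(r+\gamma\bar g),\qquad x'=x+p, \tag{5}$$
$$r'=r+\nabla F(x')-(1-\gamma)\nabla F(x)+\xi. \tag{6}$$
The estimates $\tilde H,\bar g$ and the noise $\xi$ must satisfy
$$0.99\,\nabla^2F(x)\preceq\tilde H\preceq1.01\,\nabla^2F(x),\qquad\|\bar g-\nabla F(x)\|_x^*\le\frac{\sqrt\Delta}{100},\qquad\|\xi\|_x^*\le\frac h{100}. \tag{7}$$
Moreover, $\xi$ must have mean zero given the past, including $\tilde H$ and $\bar g$.

Let $\tau_t=\sum_{j<t}\gamma_j$, and stop once $\tau_t>B+1$. Draw $U$ uniformly from $[B,B+1]$. Return the iterate $\hat x=x_t$ for which $\tau_t\le U<\tau_{t+1}$.

**Lemma 5.** *This process takes at most $5B\sqrt\Delta/h$ steps, and*
$$\mathbf E\,W(\hat x)\le2e^{-B/3}W(x_0)+31Bh\sqrt\Delta .$$

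*Proof.* See Appendix A.1. ∎

To implement (5)–(7), we keep one anchor per loss and write $\|v\|_i^2=v^\top\nabla^2\phi_i(z_i)v$ as before. For a polylogarithmic integer $K$, set
$$\sigma=10^{-3}\min\{1,\sqrt{\Delta/N}\},\qquad b=d+\sqrt N\max\{1,h/\sigma\},\qquad q_i=Kb\Big(\frac{\|p\|_i^2}{h^2}+\frac1N\Big).$$

> **Algorithm 2: Subsampled AnchorNewton.** Start with all anchors at $x_0$. In each step:
>
> 1. With $\bar g=\lambda x+\sum_i\nabla\phi_i(z_i)$, compute $\gamma,p,x'$ by (5).
> 2. Draw independent counts $n_i,n_i'\sim\mathrm{Poisson}(q_i)$.
> 3. Set $r'=r+\gamma\bar g+\lambda p+\sum_in_iw_i/q_i$, where $w_i=\nabla\phi_i(x')-(1-\gamma)\nabla\phi_i(x)-\gamma\nabla\phi_i(z_i)$.
> 4. Move $z_i$ to $x'$ whenever $n_i'>0$. Rebuild $\tilde H$ from $\tilde O(d)$ light calls.

The update in step 3 is (6) with $\xi=\sum_i(n_i/q_i-1)w_i$. The Appendix shows how to list the nonzero counts without touching every loss. Let $\mathsf M(d)$, between $d^2$ and $d^3$, bound the cost of multiplying or factoring $d\times d$ matrices.

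**Theorem 6.** *Let the losses be self-concordant. Let $x_0$ be a $\Phi$-solution with $\|\nabla f_\nu(x_0)\|^2\le\Gamma$ and $\nabla^2f_\nu(x_0)\preceq\Gamma I$, where $\Phi$ and $\Gamma$ are known. With probability at least $4/5$, restarts of Algorithm 2 find an $\varepsilon$-solution using*
$$\tilde O\big(\sqrt\Phi\,(N+d\sqrt N)\big)\ \text{light calls}\qquad\text{and}\qquad\tilde O\big(\sqrt\Phi\,(Nd+\sqrt N\,\mathsf M(d))\big)\ \text{operations}.$$
*Here $\tilde O$ hides powers of $\log(Nd\Phi\Gamma/(\nu\varepsilon))$.*

*Proof.* See Appendix A.2. ∎

The logistic and hinge losses are not self-concordant, but one more continuation covers them.

**Corollary 7.** *Let each $\phi_i$ be merely convex and $G$-Lipschitz, and let $b_i(x,y)$ be a $\vartheta$-self-concordant barrier for its epigraph. Suppose light calls are available for $\phi_i^t(x):=\min_y[ty+b_i(x,y)]$, $t>0$. Then the bounds of Theorem 6 hold with $\vartheta$ in place of $\Phi$, up to powers of logarithms of $N,d,\vartheta,G,\nu,\varepsilon$.*

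*Proof.* See Appendix A.3. ∎

For linear models with $O(1)$ outputs, one can take $\vartheta=O(1)$. If constant-dimensional barrier computations have unit cost, a light call costs $O(d)$. The total time is then $\tilde O(Nd+\sqrt N\,\mathsf M(d))$.

## 4 Lower Bounds

In this section algorithms may be randomized and may compute without limit. They must succeed with probability $2/3$ on every instance, in every dimension. A call outside the domain returns $+\infty$.

**Optimality.** Both terms of Theorem 3 are necessary, for every $N$.

**Theorem 8.** *Let $\Phi\ge C$, $\Lambda\ge C\log\Phi$ and $\varepsilon\le1/C$. On instances with parameters at most $\Phi$ and $\Lambda$, every algorithm needs*
$$\Omega\big(\min\{\Phi,\sqrt{\Phi\Lambda}\}+\log\log(1/\varepsilon)\big)$$
*passes in the worst case to find an $\varepsilon$-solution.*

**Importance of choosing the losses.** Call an algorithm *blind* if its sequence of indices does not depend on the oracle's answers, or if that sequence is a concatenation of prefixes $1,\dots,n$ of adaptively chosen lengths. This covers full-batch Newton, uniform subsampling, reshuffling, and the growing batches of [1, 4].

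**Theorem 9.** *Let $N\Phi\ge C$. A blind algorithm needs $\Omega(\sqrt{N\Phi})$ passes to find a $c\Phi$-solution, even if $\phi_i(0)\le\Phi$ for every $i$ and $\Lambda=O(\log(N\Phi))$. If only $f_0(0)\le\Phi$ is assumed and $\Lambda$ is unrestricted, it needs $\Omega(N\Phi)$ passes.*

*Proofs.* See Appendix A.4. ∎

## 5 Conclusion

Measured in passes, an average of self-concordant losses is no harder to minimize than a single one. We determined the optimal number of passes up to a constant factor, and showed that attaining it requires choosing which losses to revisit. With Gaussian Hessian sketches, the same principle gives near-linear running time on tall problems, with only logarithmic dependence on the conditioning.

Our lower bounds use high dimension, so they leave room for improvement when $d$ is small. Theorem 6 needs more than gradients, and we do not know whether gradients alone suffice. The constants have not been optimized, and the methods have not been tested numerically.

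## A Appendix: Proofs

### A.1 Lemma 5

*The residual stays small.* We show by induction that $\|r\|_x^*\le h/10$. This bound and (5) give $\|p\|_{\tilde H}\le1.101h$ and $\|p\|_x\le1.11h$, so $x'$ is in the domain. Since $r+\gamma\bar g=-\tilde Hp$,
$$r'=(\nabla^2F(x)-\tilde H)p+\big[\nabla F(x')-\nabla F(x)-\nabla^2F(x)p\big]+\gamma(\nabla F(x)-\bar g)+\xi .$$
By (7), (S3) and $\gamma\sqrt\Delta\le h$, each of the four terms has dual norm at most $h/50$ at $x$. By (S2), $\|r'\|_{x'}^*\le h/10$.

*Number of steps.* Let $a=h/\gamma$, so that $\|\bar g\|_{\tilde H^{-1}}^2\ge a^2-\Delta$. By (S1),
$$\begin{aligned}F(x')-F(x)&\le-\gamma\|\bar g\|_{\tilde H^{-1}}^2+0.101ha+0.012h\sqrt\Delta+h^2\\&\le-\gamma(a^2-\Delta)+\frac{ha}2=\gamma\Delta-\frac{h^2}{2\gamma}.\end{aligned}$$
Sum this over $T$ steps, for which $\tau_T\le B+2$. The total decrease of $F$ is at most $\Delta$, so $\sum_t1/\gamma_t\le2\Delta(B+3)/h^2$. By Cauchy–Schwarz,
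$$T^2\le2\Delta(B+2)(B+3)/h^2\le25B^2\Delta/h^2 .$$

*Convergence.* Let $D(x)=F(x^*)-F(x)+W(x)$, which lies in $[0,W(x)]$, and put
$$Z=D(x)-\langle r,x-x^*\rangle+h^2 .$$
By (S1), $D(x)\ge\omega(\|x-x^*\|_x)$. Then (2) with $\delta=h/5$ gives $|\langle r,x-x^*\rangle|\le D(x)/2+h^2$. Hence
$$0\le Z\le\tfrac32D(x)+2h^2. \tag{8}$$

Convexity gives $D(x')-D(x)\le\langle\nabla F(x')-\nabla F(x),x'-x^*\rangle$. The point $x'$ is fixed before $\xi$ is drawn. So in conditional expectation, (6) cancels this term:
$$\mathbf EZ'-Z\le-\gamma W(x)-\langle r+\gamma\nabla F(x),p\rangle\le-\gamma W(x)+2h^2 .$$
The last step uses $-\langle r+\gamma\bar g,p\rangle=\|p\|_{\tilde H}^2$ and (7). With (8) and $\gamma\le1$ we obtain
$$\mathbf EZ'\le(1-\gamma/3)Z-\gamma W(x)/2+3h^2 .$$

Let $\alpha_t=\min\{1,e^{(\tau_t-B)/3}\}$. The weight $\alpha_{t+1}$ is known before $\xi_t$ is drawn, and $\alpha_{t+1}(1-\gamma_t/3)\le\alpha_t$. Multiply by $\alpha_{t+1}$ and sum up to the bounded stopping time. Since $Z\ge0$,
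$$\mathbf E\sum_t\alpha_{t+1}\gamma_tW(x_t)\le2e^{-B/3}\big(W(x_0)+h^2\big)+30Bh\sqrt\Delta .$$
The iterate $x_t$ is returned with probability at most $\gamma_t$, and only if $\alpha_{t+1}=1$. Finally, $2h^2\le Bh\sqrt\Delta$. ∎

### A.2 Theorem 6

We use Bernstein's inequality in two forms. A sum of independent centered Euclidean vectors, with norms at most $R$ and total second moment at most $V$, has norm above $t$ with probability at most $2\exp(-t^2/(2V+2Rt))$ [27]. For symmetric $d\times d$ matrices the same holds in operator norm with prefactor $2d$, where $V$ bounds the norm of the summed second moments [28]. Both forms extend to Poisson counts, which are limits of sums of Bernoulli trials.

Let $K$ be a sufficiently large constant times the square of the logarithm in the theorem. Call an event *negligible* if its probability is at most $e^{-c\sqrt K}$ times a fixed polynomial in the argument of that logarithm. Polynomially many such events have total probability below $1/10$. Write
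$$\bar H=\lambda I+\sum_iH_i,\qquad\ell_i=\operatorname{tr}(\bar H^{-1}H_i),\qquad a_i=\|p\|_i/h+1/\sqrt N .$$
Then $\sum_i\ell_i\le d$. From $q_i\ge Kba_i^2/2$ and $a_i\ge1/\sqrt N$ we get
$$q_i\ge\frac K2\max\Big\{da_i^2,\ a_i,\ \frac{\|p\|_i}\sigma\Big\}. \tag{9}$$

**Anchors.** By (9), an anchor survives a step with probability at most $\exp(-K\|p\|_i/(2\sigma))$. The seminorm $\|\cdot\|_i$ is fixed while it survives. So its survival indicator times $\exp(K\sum\|p\|_i/(2\sigma))$, with the sum taken since its placement, is a supermartingale. The anchor survives a total movement above $\sigma$ with probability at most $e^{-K/2}$.

Outside negligible events, $\|x-z_i\|_i\le\sigma$ therefore holds for all $i$ at all times. Then (S2) places $\bar H$ within factors $(1-\sigma)^{\pm2}$ of $\nabla^2F(x)$. Also (S3) gives
$$|\langle\bar g-\nabla F(x),v\rangle|\le\frac\sigma{1-\sigma}\sum_i\|v\|_i\le2\sigma\sqrt N\|v\|_x .$$
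This is the gradient condition in (7). In addition, $\sum_iq_i\le3Kb$.

**Noise.** By (S2), (S3) and $\gamma\sigma\le h/\sqrt N$,
$$|\langle w_i,v\rangle|\le2(\|p\|_i+\gamma\sigma)\|v\|_i\le2ha_i\|v\|_i .$$
Hence $\|w_i\|_{\bar H^{-1}}\le2ha_i\min\{1,\sqrt{\ell_i}\}$. By (9), each jump $w_i/q_i$ has norm at most $4h/K$, and
$$\sum_i\|w_i\|_{\bar H^{-1}}^2/q_i\le8h^2/K .$$
Bernstein's inequality bounds $\Pr(\|\xi\|_x^*>t)$ by $2e^{-cKt/h}$ for $t\ge h/100$.

Lemma 5 needs noise that is surely bounded and exactly centered. Let $\xi_0=\xi\,\mathbf 1[\|\xi\|_x^*\le h/100]$. The tail bound and $\mathbf E\xi=0$ give $\|\mathbf E\xi_0\|_x^*\le\theta h/100$ with $\theta=e^{-cK}$. Using an independent coin, let $\xi'=\xi_0$ with probability $1/(1+\theta)$, and $\xi'=-\mathbf E\xi_0/\theta$ otherwise. Then $\xi'$ is centered and satisfies (7). It differs from $\xi$ with negligible probability.

**Sampling.** Given $v$, we must draw independent counts with means $\|v\|_i^2$. We use the tree of Section 3.2.

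Whenever anchor $i$ is placed, store a matrix $S_i$ with $k=KL^2$ independent rows drawn from $\mathcal N(0,H_i)$. Each node stores the sum $S_u$ of the matrices below it. For fixed $v$, the estimate $E_u=\|S_uv\|^2/k$ has law $\|v\|_u^2\chi_k^2/k$. Outside a negligible event, all $E_u$ are within factors $e^{\pm1/L}$ of $\|v\|_u^2$.

Release $\mathrm{Poisson}(e^3E_{\rm root})$ particles at the root. Each descends, choosing a child with probability proportional to its estimate. The arrivals at the leaves are independent Poisson variables. Their means $\hat q_i$ are computed along the descent, and they satisfy
$$\hat q_i\ge e^{3-(2L+1)/L}\|v\|_i^2\ge\|v\|_i^2 .$$
For each arrival, obtain $\|v\|_i^2$ by a light call, and keep the particle with probability $\|v\|_i^2/\hat q_i$. The resulting counts have *exactly* the required law.

Outside a negligible event this uses $\tilde O(1+\sum_i\|v\|_i^2)$ particles, each costing $\tilde O(d)$ operations. The uniform part of $q_i$ is sampled directly. Moving an anchor, including the update of $\bar g$, costs $\tilde O(1)$ light calls and $\tilde O(d)$ operations.

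**The matrix $\tilde H$.** Suppose we hold $A$ with $\bar H/4\preceq A\preceq4\bar H$. Draw $v_1,\dots,v_K\sim\mathcal N(0,A^{-1})$ and put $q_i'=\sum_j\|v_j\|_i^2$. This is a weighted $\chi^2$ variable whose weights are at most $1/K$ of its mean. So $K\ell_i/8\le q_i'\le8K\ell_i$ outside a negligible event.

Draw counts with means $q_i'$ by using the sampler $K$ times. For each sampled occurrence of $i$, draw $\zeta\sim\mathcal N(0,H_i)$ and add $\zeta\zeta^\top/q_i'$ to $\lambda I$. The resulting matrix $\tilde H$ has mean $\bar H$.

The event $\|\zeta\|_{\bar H^{-1}}^2>\sqrt K\ell_i$ has probability at most $e^{-c\sqrt K}$. By Cauchy–Schwarz, omitting such terms changes the mean by at most $\sqrt3e^{-c\sqrt K/2}\bar H$. Every other term is at most $(8/\sqrt K)\bar H$. Apply matrix Bernstein after conjugating by $\bar H^{-1/2}$, with $R,V=O(1/\sqrt K)$. Outside negligible events, $\tilde H$ is within factors $1\pm10^{-3}$ of $\bar H$. This gives the Hessian condition in (7), at a cost of $\tilde O(d)$ light calls and $\tilde O(\mathsf M(d))$ operations.

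By (S2), the previous step's $\tilde H$ can serve as $A$. At the very start, replace $\lambda$ by the smallest $2^j\lambda\ge N\Gamma$ and take $A=2^j\lambda I$. Then halve the ridge term repeatedly, applying the construction each time. At a restart, reuse the matrix of the returned iterate.

**Adaptivity.** Compare the algorithm with an idealized run that differs in three ways:

- It draws its Poisson counts without consulting the sketches.
- It uses $\xi'$ in place of $\xi$.
- After any failure of the anchor bound or of (7), it uses exact derivatives and zero noise.

This run always satisfies the hypotheses of Lemma 5. Given its whole trajectory, the sketches $S_i$ are independent Gaussians. So the sketch estimates are accurate for all its queries, outside negligible events.

Whenever these estimates are accurate, the real counts have the ideal law, even conditionally on the sketches. The two runs can therefore be coupled to agree outside negligible events. We abort any real run that exceeds its cost budget.

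**Restarts.** Use $J=\lceil\log_2(\Phi/\varepsilon)\rceil$ rounds, with $\Delta=N\Phi2^{-j}$ in round $j=0,\dots,J-1$. Strong convexity gives $W(x_0)\le\bar W:=N\max\{\Phi,\Gamma/\nu\}$. Choose
$$B=3\log(80J\bar W/\Delta),\qquad h=\min\{1/100,\ \sqrt\Delta/(1240JB)\}.$$
Lemma 5 gives $\mathbf EW(\hat x)\le\Delta/(20J)$. So $W(\hat x)\le\Delta/2$ except with probability $1/(10J)$. This supplies the next round's bounds on both the gap and $W$. After $J$ successful rounds we have an $\varepsilon$-solution. The total failure probability is at most $1/5$.

A round has $T\le5B\sqrt\Delta/h=\tilde O(\sqrt{N\Phi})$ steps. It uses $\tilde O(N+Tb)$ light calls and $\tilde O((N+Tb)d+T\mathsf M(d))$ operations. Finally,
$$Tb\le T(d+\sqrt N)+5B\sqrt{N\Delta}/\sigma=\tilde O\big(\sqrt\Phi\,(N+d\sqrt N)\big).\qquad∎$$

### A.3 Corollary 7

We use three standard facts [25, 26]. Partial minimization preserves self-concordance. A barrier is nonincreasing along recession directions. At the minimizer of $t\psi+b$, where $\psi$ is convex and $b$ is an average of $\vartheta$-barriers, $\psi$ is within $\vartheta/t$ of its infimum.

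The direction $(v,G\|v\|)$ is a recession direction of each epigraph. So $\phi_i^t$ is $tG$-Lipschitz. Applying (S1) along a ray then gives $\nabla^2\phi_i^t\preceq4t^2G^2I$. Put
$$\psi(x,y)=\frac1N\sum_iy_i+\frac\nu2\|x\|^2-\min f_\nu,\qquad b=\frac1N\sum_ib_i(x,y_i),\qquad V(t)=\min(t\psi+b).$$
On the domain, $\psi\ge f_\nu(x)-\min f_\nu\ge0$. Up to a constant, minimizing $t\psi+b$ over $y$ gives problem (1) with losses $\phi_i^t$ and regularization $t\nu$.

The function $V$ is nondecreasing. Evaluating at the minimizer for $t/2$ shows $V(t)\le V(t/2)+\vartheta$. A $1$-solution for $t$ therefore satisfies
$$\tfrac t2\psi\le V(t)+1-V(t/2)\le2\vartheta .$$
So it is a $4\vartheta/t$-solution of (1), and a $5\vartheta$-solution for $2t$.

The origin is a $1$-solution for $t=\nu/G^2$. Double $t$ until $t\ge4\vartheta/\varepsilon$, applying Theorem 6 each time. Every starting point has norm at most $3G/\nu$, which gives a polynomial bound on $\Gamma$. To control the total failure probability, repeat each stage logarithmically often and keep the best objective value. ∎

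### A.4 Theorems 8 and 9

Call a nonnegative self-concordant function $\Psi(x_0,\dots,x_k)$ a *$\delta$-chain of length $k$* if, for some $\alpha>0$ and every $1\le j\le k$,
$$\Psi(x)=\Psi(x_0,\dots,x_j,0,\dots,0)+\frac\alpha2\sum_{l>j}x_l^2\qquad\text{whenever }|x_j|,\dots,|x_k|<\delta. \tag{10}$$
Both sides may be infinite. The chain has *margin $\mu$ for $\nu'$* if every $x$ with $|x_k|<\delta$ is at least $\mu$-suboptimal for $\Psi+\frac{\nu'}2\|\cdot\|^2$.

To hide a chain, let $X=(x_0,X_1,\dots,X_k)$ with $X_j\in\mathbb R^D$. Let $x_j$ be coordinate $\pi_j$ of $X_j$, where the $\pi_j$ are independent and uniform. Define
$$\hat\Psi(X)=\Psi(x)+\frac\alpha2\big(\|X\|^2-\|x\|^2\big)-\log\big(1-\|X\|^2/R^2\big).$$
This function is nonnegative and self-concordant. It has the same value and gradient norm at the origin as $\Psi$. Choose $R$ so large that the last term is at most $\mu/2$ at the regularized minimizer of $\Psi$.

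**Lemma 10.** *Suppose an algorithm makes a bounded number of calls to independently hidden copies of a chain with margin $\mu$, and $D$ is large enough. Then with probability $0.99$, its output is at least $\mu/2$-suboptimal for every regularized copy that it called fewer than $k$ times.*

*Proof.* Consider a modified oracle. For $j\le k$, it answers the $j$-th call to a copy with $\Psi$ replaced by the right side of (10). It answers later calls truthfully. The $j$-th answer depends only on $\pi_1,\dots,\pi_j$. So when the $j$-th call is chosen, $\pi_j,\dots,\pi_k$ are still uniform.

If $\|X\|\ge R$, both oracles answer $+\infty$. Otherwise at most $R^2/\delta^2$ coordinates of $X$ have magnitude $\delta$ or more. The condition in (10) then fails with probability at most $R^2/(\delta^2D)$. When it holds, the two functions agree near $X$.

The same estimate applies to the output, in each copy called fewer than $k$ times. A union bound shows that, with probability $0.99$, the two runs agree and each such output block is infeasible or has $|x_k|<\delta$. ∎

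**Lemma 11.** *For integers $k\ge m\ge2$ there are a $1$-chain of length $k$ and a value $\nu'$, with margin $mk$, such that*
$$\Psi(0)\le Cmk,\qquad\log\big(e+\|\nabla\Psi(0)\|^2/\nu'\big)\le C(\log m+k/m).$$

*Proof.* Fix two smooth even functions. The cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. The function $w\ge1$ has $|w'|\le1$, equals $1$ on $[-2,2]$, and equals $|t|-2$ for $|t|\ge4$.

Define $g$ by $g(0)=g'(0)=0$ and $g''(t)=\chi(t/(10m))/w(t)^2$. Let $\beta=1-1/m$, $z_j=x_j-\beta x_{j-1}$ and $\psi(z)=-\log(1-z^2/25)$. For constants $A$ and $a$ chosen below, put
$$Q(x)=A\sum_{j=1}^kg(x_j)+\sum_{j=1}^k\psi(z_j)-\sum_{j=2}^k\chi(x_{j-1})\chi(x_j)\psi(z_j),$$
$$P(x_0)=m^2(y-1-\log y),\qquad y=(1+x_0/m)e^{-ak/m}.$$
The function $Q$ satisfies (10) with $\delta=1$. On the domain we have $x_0>-m$ and $|z_j|<5$, hence
$$|x_j-\beta^jx_0|<5m. \tag{11}$$

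*Self-concordance.* Fix a direction $u$ and let $\zeta_j=u_j-\beta u_{j-1}$. Each subtracted term is supported where $|x_{j-1}|,|x_j|\le2$. There $|z_j|\le4$, so its derivatives up to order three are bounded by absolute constants. Since $g''=1$ on $[-2,2]$, a large absolute constant $A$ ensures
$$D^2Q[u,u]\ge E:=\frac A2\sum_jg''(x_j)u_j^2+\sum_j\psi''(z_j)\zeta_j^2 .$$
The function $\psi$ is self-concordant, and $|g'''|\le2(g'')^{3/2}$ on $[-10m,10m]$. Let $\mathcal J=\{j\ge1:10m<|x_j|<20m\}$. On that range $|g'''|\le C/m^3$, and beyond it $g'''=0$. Thus
$$|D^3Q[u,u,u]|\le CE^{3/2}+C\big(\|u_{\mathcal J}\|/m\big)^3. \tag{12}$$

For $j\in\mathcal J$, (11) gives $5m\le\beta^jx_0\le25m$. So if $\mathcal J$ is nonempty, then $x_0\ge5m$ and $\sum_{\mathcal J}\beta^{2j}\le m(25m/x_0)^2$. Write $u_j=\beta^ju_0+\sum_{l\le j}\beta^{j-l}\zeta_l$. Young's convolution inequality yields
$$\|u_{\mathcal J}\|/m\le25\sqrt m\,|u_0|/x_0+\|\zeta\|\le C\big(P''(x_0)u_0^2+E\big)^{1/2},$$
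because $P''=m^2/(m+x_0)^2$ and $\psi''\ge2/25$. As $P$ is self-concordant, so is $C_1(Q+P)$ for some absolute $C_1\ge1$.

*Values.* Let $\kappa=g'(20m)\le5$. Then $\kappa|t|-100m\le g(t)\le\kappa|t|$. By (11) and $x_0>-m$, also $\big||x_j|-\beta^jx_0\big|\le7m$. So the linear function $l(x_0)=A\kappa x_0\sum_{j=1}^k\beta^j$ satisfies
$$\Big|A\sum_jg(x_j)-l(x_0)\Big|\le135Amk .$$
Define $\Psi=C_1(Q+P-l+135Amk)$. It is a $1$-chain with $\Psi\ge C_1P\ge0$ and $\Psi(0)\le C_1(135A+a)mk$.

Let $\bar x_j=\beta^jm(e^{ak/m}-1)$. At $\bar x$, both $P$ and all $z_j$ vanish, so $\Psi(\bar x)\le270C_1Amk$.

If $|x_k|<1$, then (11) and $\beta^m\ge1/4$ give $1+x_0/m\le28^{k/m}$. Hence $P\ge(a-5)mk$. The choice $a=270A+7$ and $\nu'=\|\bar x\|^{-2}$ gives margin at least $2mk-\frac12\ge mk$. Finally, $\|\nabla\Psi(0)\|\le Cm$ and $\|\bar x\|^2\le m^3e^{2ak/m}$. ∎

**Lemma 12.** *Let $k\ge1$ and $2\delta=(4k)^{-3^{k+1}}$. There are a $\delta$-chain of length $k$ and a value $\nu'$, with margin $\delta^2$, such that $\Psi(0)\le C$ and $\|\nabla\Psi(0)\|^2/\nu'\le C$.*

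*Proof.* Put $t_j=(x_{j-1}-x_j-2\delta)_+$ and
$$\Psi=C_2\Big[\tfrac12(x_0-1)^2+\tfrac12\sum_{j\ge1}x_j^2+\tfrac14\sum_{j\ge1}t_j^4\Big],\qquad\nu'=C_2 .$$
Property (10) is immediate. With $\zeta_j=u_{j-1}-u_j$, the bracket has second derivative at least $\sum_j(\frac14+3t_j^2)\zeta_j^2$ and third derivative $\sum_j6t_j\zeta_j^3$. So $\Psi$ is self-concordant for some absolute $C_2\ge1$.

The regularized minimizer satisfies $2x_0+t_1^3=1$ and $t_j^3=2\sum_{l\ge j}x_l$. Backward induction shows $x_0\ge\dots\ge x_k\ge0$. Indeed, $t_j>0$ implies $x_{j-1}>x_j$, while $t_j=0$ forces $x_j=\dots=x_k=0\le x_{j-1}$. Consequently
$$x_{j-1}\le x_j+2\delta+(2kx_j)^{1/3}.$$
Let $b_j=(4k)^{3/2-3^{j+1}}\in[2\delta,1]$. If $x_j\le b_j$, then $x_{j-1}\le4kb_j^{1/3}=b_{j-1}$. So $x_k\le2\delta$ would give $t_1\le x_0\le1/8$, contradicting $2x_0+t_1^3=1$. Hence $x_k>2\delta$ at the minimizer, and strong convexity gives the margin. ∎

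**Proof of Theorem 8.** Let the $N$ losses be independently hidden copies of one chain, on disjoint variables, and take $\nu=\nu'/N$. Then $f_0(0)=\Psi(0)$ and $\|\nabla f_0(0)\|^2/\nu=\|\nabla\Psi(0)\|^2/\nu'$.

After at most $k/2$ passes, at least half of the copies have been called fewer than $k$ times. By Lemma 10 the error is at least $\mu/4$ with probability $0.99$. Averaging over the hidden indices gives a fixed hard instance.

For the first term, use Lemma 11, with its constant $C$, and set
$$n=\max\{1,\lfloor\min\{\Lambda,\Phi\}/(4C)\rfloor\},\qquad m=\big\lfloor\sqrt{\Phi/(Cn)}\big\rfloor,\qquad k=mn .$$
If the constant in the theorem is large enough, then $m\ge2$ and the instance has parameters at most $\Phi$ and $\Lambda$. Moreover, $\mu/4\ge1$ and $k=\Omega(\min\{\Phi,\sqrt{\Phi\Lambda}\})$.

For the second term, use Lemma 12 with the largest $k$ for which $\delta^2/4>\varepsilon$. This $k$ is $\Omega(\log\log(1/\varepsilon))$. The larger of the two bounds proves the theorem. ∎

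**Proof of Theorem 9.** Form $Q$ as in Lemma 11, but with $\beta=1$ and $g''=1/w^2$. The last term of (12) is then absent. So a constant multiple $C_1Q$ is a $1$-chain, and $Q(0)=0$.

Give every loss the term $\Phi(1-x_0/(12k))^2$, and add a hidden copy of $C_1Q$ to one of them. Every loss is nonnegative and equals $\Phi$ at the origin. Their sum is the hidden version of the chain
$$\Psi=C_1Q+N\Phi\big(1-x_0/(12k)\big)^2 .$$
If $|x_k|<1$, then $x_0\le6k$, so $\Psi\ge N\Phi/4$. At $\bar x=(12k,\dots,12k)$ we have $\Psi\le Ck^2$, because $g(t)\le5|t|$. Take $k=\lfloor c\sqrt{N\Phi}\rfloor$, $\nu'=\|\bar x\|^{-2}$ and $\nu=\nu'/N$. The margin is then at least $N\Phi/5$, and $\Lambda=O(\log(N\Phi))$.

Suppose a blind algorithm makes at most $k/10$ passes. If its indices ignore the answers, some index is called at most $k/10$ times in expectation. If it uses prefixes, index $N$ has this property. Place the hidden copy at that index. With probability at least $0.9$ it is called fewer than $k$ times. By Lemma 10, the error is at least $\Phi/10$ with probability at least $0.89$.

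For the second claim, place at that index a hidden chain from Lemma 11 with $m=2$ and $k=\lfloor cN\Phi\rfloor$, and let all other losses be zero. The same argument gives error at least $k/N=\Omega(\Phi)$. ∎
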